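# Density estimation for spatial-temporal models with unknown mean: the gain from a connected domain

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $T$ independent copies of a random field $\mu+e$ on a domain of volume $N$ in $\mathbb R^d$, made of separated connected regions of volume $L$. The mean $\mu$ is arbitrary. The error $e$ is strictly stationary and weakly dependent, has roughness index $H\in(0,1)$, and has marginal and suitably scaled bivariate densities of smoothness $\beta\ge1$. For $d/H\le2\beta+1$ and $N$ at most polynomial in $T$, we prove that the minimax error in estimating the marginal density of $e$ at a point is
$$(NT)^{-1/2}+\big(T\min\{L,T^\chi\}\big)^{-\beta/2},\qquad \chi=\frac{(d/H+1-2\beta)_+}{2\beta+1},$$
up to a factor $T^{o(1)}$ in the second term. On a scattered domain, the unknown mean therefore imposes an error floor $T^{-\beta/2+o(1)}$. On a large connected domain this floor is beaten by a power of $T$ exactly when $d/H>2\beta-1$, although no regularity of $\mu$ is assumed.

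**Keywords** Spatio-temporal data · Density estimation · Occupation measure · Incidental parameters · Minimax rates

**Mathematics Subject Classification** 62G07 · 62M40 · 62C20

## 1 Introduction

Irregular sample paths carry much information about a marginal density. Castellana and Leadbetter (1986) found that a kernel estimator computed from a continuously observed process can converge at the parametric rate. This phenomenon was developed by Bosq (1997), Blanke and Bosq (1997) and Kutoyants (2004). Nearest neighbor estimators based on the occupation measure were studied by Labrador (2008) for one long path, and by Llop et al. (2011) for a sample of curves.

Forzani et al. (2013) took this approach to random fields observed repeatedly in time,
$$X_t(s)=\mu(s)+e_t(s),\qquad s\in S\subset\mathbb R^d,\quad t=1,\dots,T,\tag{1}$$
where all the errors $e_t(s)$ have the same density $f$. On a fixed rectangle they give the rate $\sqrt T$ for constant $\mu$, and rates slower than $T^{1/4}$ for arbitrary $\mu$. In their application, $f$ is estimated from 225 brain images by pooling residuals over many hundreds of voxels. This raises the question of how much is gained by pooling over space. If $\mu$ were known, a domain of volume $N$ would give an error of order $(NT)^{-1/2}$.

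With $\mu$ unknown, (1) is an incidental parameter problem in the sense of Neyman and Scott (1948). The sample mean has an error of order $T^{-1/2}$ at every site, however large the domain, and this error blurs the residuals. Bias corrections for such problems rely on smoothness; see Hahn and Newey (2004), Jochmans and Weidner (2018) and Bonhomme et al. (2024). Deconvolution from repeated measurements typically relies on characteristic functions that do not vanish; see Neumann (2007), Delaigle et al. (2008) and Comte and Kappus (2015). The oracle results of Efromovich (2005) require a smooth mean. This suggests that, for arbitrary $\mu$, details of $f$ finer than $T^{-1/2}$ are lost, so that a $\beta$-Hölder density cannot be estimated with error much below $T^{-\beta/2}$.

We show that this conclusion holds on scattered domains but fails for rough fields on connected domains, and we find the rate that replaces it. The rate is sharp up to $T^{o(1)}$ when $d/H\le2\beta+1$ and $N$ is polynomial in $T$. For example, take a Lipschitz density and a process on the line with Brownian roughness. On $N=T$ separated unit intervals the minimax error is $T^{-1/2+o(1)}$, essentially that of a single interval. On one interval of length $T$ it is $T^{-2/3+o(1)}$. To our knowledge, this dependence of the minimax rate on connectedness is new.

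The reason is that the fine details of $f$ can be used to measure $\mu$. A rough field fills out its occupation measure on very small cells, and within such a cell the increments of $\mu$ can be estimated very accurately. A pronounced detail of $f$ is thus visible in each cell, translated by the local value of $\mu$. There may be many similar details, but on a connected region one of them can be followed from cell to cell. This determines $\mu$ up to one constant per region.

Several ingredients come from elsewhere. Following a feature is related to landmark registration (Kneip and Gasser 1992), phase unwrapping (Itoh 1982) and synchronization on grids (Abbe et al. 2018). We use medians of means (Nemirovsky and Yudin 1983), and a Taylor correction with sample splitting in the form of Koltchinskii and Li (2023). The lower bound combines information percolation (Evans and Schulman 1999; Polyanskiy and Wu 2020) with the matching of low-order moments familiar from multi-reference alignment (Bandeira et al. 2020).

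Section 2 introduces the dependence conditions. Section 3 contains the setting, the estimator and the upper and lower bounds. Examples are given in Sect. 4 and conclusions in Sect. 5. Appendix A lists the results we quote, and the proofs are in Appendices B and C.

## 2 Dependence notions

We need one condition at long distances and one at short distances. Let $|s|$ be the maximum norm on $\mathbb R^d$. A *unit cube* is a closed cube of side one with integer vertices. Let $e$ be a measurable, strictly stationary field on $\mathbb R^d$. Write $f$ for the density of $e(0)$ and $q_s$ for that of $(e(0),e(s))$, $s\neq0$.

For unit cubes $U,U'$, let $\varrho(U,U')$ be the supremum of the correlations between square integrable functions of $e|_U$ and of $e|_{U'}$.

**Definition 1** The field is *weakly dependent* with constant $A$ if
$$\sum_{U'}\varrho(U,U')\le A\qquad\text{and}\qquad\int_{\mathbb R^d}\|q_s-f\otimes f\|_\infty\,ds\le A .$$

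The second inequality is the condition of Castellana and Leadbetter (1986).

Write $\beta=p+\beta'$, with $p$ an integer and $0<\beta'\le1$. Suppose that $q:\mathbb R^2\to\mathbb R$ has bounded continuous derivatives $\partial_1^i\partial_2^jq$ for $i,j\le p$. With $F=\partial_1^p\partial_2^pq$, set
$$[q]_\beta=\sup\frac{|F(y+u,y'+v)-F(y+u,y')-F(y,y'+v)+F(y,y')|}{|uv|^{\beta'}} .$$

**Definition 2** The field is *$(H,\beta)$-rough* with constant $A$ if, for $0<|s|\le1$,
$$\mathbb E\big(e(s)-e(0)\big)^2\le A|s|^{2H}\qquad\text{and}\qquad[q_s]_\beta\le A|s|^{-H(1+2\beta)} .$$

This is the natural scaling when increments have size $|s|^H$. The density $q_s$ then has height $|s|^{-H}$, and each derivative costs another factor $|s|^{-H}$.

For a function $\psi$ we write $\psi_h(y)=h^{-1}\psi(y/h)$. The bound on $[q_s]_\beta$ is used through the following lemma, proved in Appendix C.

**Lemma 1** *Let $e$ be $(H,\beta)$-rough with constant $A$, and let $f\le A$. Let $\psi$ be a Schwartz function whose Fourier transform vanishes near zero. Then, for all $y,y'$, all $h>0$ and $0<|s|\le1$,*
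$$\big|\mathbb E\,\psi_h(y-e(0))\,\psi_h(y'-e(s))\big|\le Ch^{-1}\min\big\{1,(h/|s|^H)^{2\beta+1}\big\}.$$

## 3 Density estimation

### 3.1 Setting and notation

A *region* of volume $L$ is a connected union of $L$ unit cubes. An *$(N,L)$-domain* is a union of $N/L$ such regions at mutual distances greater than one. The domain is connected when $L=N$, and we call it scattered when $L=1$.

We observe the *frames* $X_1,\dots,X_T$ of model (1) on an $(N,L)$-domain $S$. The mean $\mu$ is any measurable function. Fix $0<H<1$, $\beta\ge1$ and $A<\infty$, and assume the following.

**H1** The fields $e_1,\dots,e_T$ are independent copies of a measurable, strictly stationary field $e$ with $\mathbb Ee(0)=0$ and $\mathbb Ee(0)^2\le A$.

**H2** The functions $f,\dots,f^{(p)}$ are bounded by $A$, and $f^{(p)}$ is $\beta'$-Hölder with constant $A$.

**H3** The field $e$ is weakly dependent with constant $A$.

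**H4** The field $e$ is $(H,\beta)$-rough with constant $A$.

For fixed $x\in\mathbb R$, the minimax error is
$$\mathcal R(S,T)=\inf_{\tilde f}\,\sup\,\big\{\mathbb E(\tilde f-f(x))^2\big\}^{1/2},$$
where the supremum is over all $\mu$ and all fields satisfying H1–H4. Put
$$D=\min\Big\{\frac dH,\,2\beta+1\Big\},\qquad\chi=\frac{(D+1-2\beta)_+}{2\beta+1},\qquad\Lambda=\min\{L,T^\chi\}.\tag{2}$$
Note that $D>1$ and $\chi\le2/3$.

Throughout, $\epsilon\in(0,1)$ and $\kappa>0$ are fixed, $N\le T^\kappa$, and $\iota=\epsilon/(\beta+2)$. The positive constants $c,C,T_0$ may depend on $d,H,\beta,A,x,\epsilon,\kappa$, but not on $S$, $T$, $\mu$ or the law of $e$. A quantity is *negligible* if it is $O(T^{-q})$ for every $q$, with the same uniformity.

### 3.2 The estimator

Let $K$ be a real even Schwartz function whose Fourier transform equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $\psi=K-K_2$, whose Fourier transform is supported in $\{\frac14\le|\cdot|\le1\}$. Define
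$$f_h=K_h*f,\qquad g_h=\psi_h*f=f_h-f_{2h},\qquad M_h=\|g_h\|_\infty .$$
Thus $g_h$ is the detail of $f$ at scale $h$.

Let $J$ be the smallest odd integer exceeding $\log T$, and set
$$n=\lfloor T^{1-\iota}\rfloor,\qquad n_0=2Jn,\qquad k=\lceil2(\kappa+1)/\iota\rceil,\qquad m=\lfloor T/(12kn_0)\rfloor,$$
$$h_0=n_0^{-1/2},\qquad\mathcal H=\{2^{-j}h_0:\ j\ge1,\ 4^j\le\Lambda\},\qquad\lambda=T^{\epsilon/2}(T\Lambda)^{-\beta/2}.$$
A *block* consists of $n$ frames, a *batch* of $J$ pairs of blocks, and a *group* of $m$ batches. We set aside one pilot batch and $3k+1$ groups, all disjoint. For large $T$, the set $E$ of remaining frames has at least $T/2$ elements. Steps 1–4 are carried out separately in each region.

*Step 1: local profiles.* For $h\in\mathcal H$, divide each unit cube into closed cells $Q$, with centers $s_Q$ and side
$$\ell=1\big/\big\lceil(h\sqrt n/\log T)^{-1/H}\big\rceil .$$
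Let $\bar X_B$ denote the average over a block $B$. A pair of blocks $(B,B')$ gives the profile
$$G_Q(y)=\frac1{n\ell^d}\sum_{t\in B}\int_Q\psi_h\big(y-X_t(s)+\bar X_{B'}(s)-\bar X_{B'}(s_Q)\big)\,ds .\tag{3}$$
For a batch, let $\hat g_Q$ be the pointwise median of its $J$ profiles. For cells $Q,Q'$ that touch, let $\hat\Delta_{QQ'}$ be the median of the $J$ differences $\bar X_{B'}(s_Q)-\bar X_{B'}(s_{Q'})$.

*Step 2: choice of scale.* For each $h\in\mathcal H$, compute $\hat M_h=\|\hat g_Q\|_\infty$ from the pilot batch in one fixed cell of the region. Select the smallest $h$ with $\hat M_h\ge2\lambda$.

*Step 3: following a feature.* At this scale, and still with the pilot batch, find a sign $\sigma$ and numbers $\tilde\nu_Q$ such that
$$\sigma\hat g_Q(\tilde\nu_Q)\ge0.9\,\hat M_h,\qquad|\tilde\nu_Q-\tilde\nu_{Q'}-\hat\Delta_{QQ'}|\le h/20\tag{4}$$
for all cells and all touching pairs. Take the first rational solution in a fixed enumeration.

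*Step 4: estimation of the mean.* For each of the other batches, with its own profiles $\hat g_Q$ and average $\bar X$, put
$$\hat\nu_Q=\inf\{y\ge\tilde\nu_Q:\ \sigma\hat g_Q(y)\le\hat M_h/2\},\qquad V_Q=\hat\nu_Q-\bar X(s_Q).$$
Let $\bar V$ be the average of $V_Q$ over the cells of the region, and define
$$\hat\mu(s)=\bar X(s)+V_Q-\bar V,\qquad s\in Q.\tag{5}$$
If Step 2 or Step 3 has no solution, use the default choices $h=h_0$ and $\hat\mu=\bar X$.

Average the functions $\hat\mu$ within each group. Call the first $k-1$ averages $\hat\mu_1,\dots,\hat\mu_{k-1}$, and let $\hat\mu_0$ be the pointwise median of the next $2k+1$.

*Step 5: estimation of the density.* Let $h=h(s)$ be the bandwidth of the region containing $s$. We define $\hat f(x)$ as the projection on $[0,A]$ of
$$\frac1{N|E|}\sum_{t\in E}\int_S\sum_{j=0}^{k-1}\frac1{j!}\,(K_h)^{(j)}\big(x-X_t(s)+\hat\mu_0(s)\big)\prod_{i=1}^j\big(\hat\mu_i(s)-\hat\mu_0(s)\big)\,ds .\tag{6}$$

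When $S$ is connected, we make two changes. We replace $\Lambda$ by $T^\chi$ in the definitions of $\mathcal H$ and $\lambda$. We also replace $\bar V$ in (5), for every batch, by the average of $\bar V$ over the last group.

### 3.3 Upper and lower bounds

**Theorem 1** (Rates of convergence) *Assume H1–H4. For $T\ge T_0$, every $(N,L)$-domain with $N\le T^\kappa$, and every $\mu$,*
$$\big\{\mathbb E(\hat f(x)-f(x))^2\big\}^{1/2}\le C\big\{(NT)^{-1/2}+T^{\epsilon}(T\Lambda)^{-\beta/2}\big\}.$$
*If $S$ is connected, $\Lambda$ may be replaced by $T^\chi$.*

**Theorem 2** (Lower bound) *Let $A\ge A_0$, where $A_0$ depends only on $d,H,\beta$. For $T\ge T_0$ and every $(N,L)$-domain with $N\le T^\kappa$,*
$$\mathcal R(S,T)\ge c\big\{(NT)^{-1/2}+T^{-\epsilon}(TL)^{-\beta/2}\big\}.$$
*If $d/H\le2\beta+1$, then $L$ may be replaced by $\Lambda$. These bounds remain true if $\mu$ must be continuous and $e$ must have continuous paths and finite range of dependence.*

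The two extreme geometries follow at once.

**Corollary 1** *Let $A\ge A_0$ and $N\asymp T^\nu$, with $\nu\ge0$.*

(a) *On scattered domains, $\mathcal R\asymp(NT)^{-1/2}$ if $\nu<\beta-1$, and $\mathcal R=T^{-\beta/2+o(1)}$ if $\nu>\beta-1$.*

(b) *On connected domains, $\mathcal R\asymp(NT)^{-1/2}$ if $\nu<\nu^*:=\beta-1+\beta\chi$. If $\nu>\nu^*$, then $\mathcal R\le T^{-\beta(1+\chi)/2+o(1)}$, with equality when $d/H\le2\beta+1$.*

*Remark 1* We have $\chi>0$ if and only if $d/H>2\beta-1$. So for $\nu>\beta-1$, connectedness improves the exponent exactly under this condition. It always holds for Lipschitz densities. Also, $\nu^*>0$ in every case, so the rate $\sqrt T$ is attained on a fixed connected domain.

*Remark 2* Temporal dependence can be handled by thinning. Suppose that the frames are identically distributed and that the sequence of fields is absolutely regular at a geometric rate. Keep one frame in every $\lceil\log^2T\rceil$. The retained frames are within negligible total variation of an independent sample. Since $\hat f$ is bounded, Theorem 1 then holds with an extra factor $\log T$ in its first term. If the temporal dependence has finite range, no extra factor is needed.

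## 4 Examples

### 4.1 Transformed Gaussian fields

Let $Z$ be a centered Gaussian field with covariance $\exp(-\|s\|_2/a)$, as in the simulations of Forzani et al. (2013). Let $e=\gamma^{-1}(Z)$ be centered, where $\gamma'$ is bounded away from zero and satisfies bounds as in H2. Then
$$q_s(y,y')=\varphi_s(\gamma(y),\gamma(y'))\,\gamma'(y)\gamma'(y'),$$
where $\varphi_s$ is the density of $(Z(0),Z(s))$. Its derivatives of order $j$ are $O(|s|^{-(1+j)/2})$ for $|s|\le1$, and it approaches the product density exponentially fast as $|s|\to\infty$. This gives H4 with $H=1/2$, and the second part of H3.

Gaussian maximal correlations are determined by linear functionals (Kolmogorov and Rozanov 1960). Here the standard deviation of such a functional is equivalent to a Sobolev norm of order $-(d+1)/2$. Away from the origin all derivatives of the covariance decay exponentially, and hence so does $\varrho$. Theorem 1 therefore applies.

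### 4.2 Some exponents

The table gives the error floors in Corollary 1 for $H=1/2$, omitting factors $T^{o(1)}$.

| $d$ | $\beta$ | scattered domain | connected domain | $\nu^*$ |
|---|---|---|---|---|
| 1 | 1 | $T^{-1/2}$ | $T^{-2/3}$ | $1/3$ |
| 1 | 2 | $T^{-1}$ | $T^{-1}$ | $1$ |
| 2 | 1 | $T^{-1/2}$ | at most $T^{-5/6}$ | $2/3$ |
| 2 | 2 | $T^{-1}$ | $T^{-6/5}$ | $7/5$ |
| 3 | 3 | $T^{-3/2}$ | $T^{-12/7}$ | $17/7$ |

## 5 Conclusions

Under H1–H4, with $d/H\le2\beta+1$ and polynomial volume, an arbitrary mean function limits the resolution of density estimation to about $(T\min\{L,T^\chi\})^{-1/2}$. Path irregularity thus has a second role besides producing parametric rates. On connected regions, it allows the incidental means to be tied together.

Our upper bound uses strict stationarity, which is stronger than the first-order stationarity of Forzani et al. (2013). The estimator is designed to establish the rate and has not been tested numerically. We have not determined the factors $T^{o(1)}$, nor the exact exponent when both $d/H>2\beta+1$ and $L>T^\chi$.

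## Appendix A: Auxiliary results

**Theorem 3** (Bernstein; see Boas 1954) *If $g$ is bounded and its Fourier transform is supported in $[-1/h,1/h]$, then $\|g'\|_\infty\le\|g\|_\infty/h$.*

**Theorem 4** (Witsenhausen 1975) *If the pairs $(\xi_i,\xi_i')$, $i\le n$, are independent, the maximal correlation between $(\xi_i)_{i\le n}$ and $(\xi_i')_{i\le n}$ is the largest of the maximal correlations of the pairs.*

**Theorem 5** (Ahlswede and Gács 1976) *Let $Y\in\{-1,1\}$. Let $Y'$ be the product of $Y$ and a sign of mean $a$ that is independent of $(\theta,Y)$. Then the mutual informations satisfy $I(\theta;Y')\le a^2I(\theta;Y)$.*

We also use the following consequence of the union bound. If $J$ is odd and each of $J$ independent events has probability at most $\pi$, then
$$P(\text{a majority of the events occur})\le2^J\pi^{(J+1)/2}.\tag{7}$$

## Appendix B: Proof of main results

The lemmas stated here are proved in Appendix C.

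### Proof of Theorem 1

**Lemma 2** *Outside an event of negligible probability, for all batches, all $h\in\mathcal H$, all cells $Q$ and all cells $Q'$ touching $Q$,*
$$\sup_y\big|\hat g_Q(y)-g_h(y-\mu(s_Q))\big|\le\frac{M_h+\lambda}{100},\qquad\big|\hat\Delta_{QQ'}-\mu(s_Q)+\mu(s_{Q'})\big|\le\frac h{40}.\tag{8}$$
*This also holds when $\Lambda$ is replaced by $T^\chi$.*

Since $\hat f(x)$ and $f(x)$ lie in $[0,A]$, events of negligible probability do not affect the bound. We condition on a pilot batch satisfying (8). The changes for connected domains are treated in part (e).

*(a) The selected scale.* Fix a region. By (8), $\hat M_{h'}<2\lambda$ implies $M_{h'}\le3\lambda$. This applies to every $h'\in\mathcal H$ below the selected scale, and to all of $\mathcal H$ if no scale is selected.

Let $h_1$ be the smallest element of $\mathcal H\cup\{h_0\}$. Then $h_1\le2h_0\Lambda^{-1/2}$. All moments of $K$ of positive order vanish, so H2 gives $\|f-f_{h_1}\|_\infty\le Ch_1^\beta\le C\lambda$. For the selected $h$, or for $h=h_0$ if none is selected, we obtain
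$$\|f-f_h\|_\infty\le\|f-f_{h_1}\|_\infty+\sum_{h'\in\mathcal H,\ h'<h}M_{h'}\le C\lambda\log T .\tag{9}$$

*(b) The same feature is found in every cell.* Suppose that a scale $h$ is selected, and write $M=M_h$ and $g=g_h$. By (8), $M>\lambda$. Hence the profile errors in (8) are at most $0.02M$, and $0.98M\le\hat M_h\le1.02M$.

The function $g$ vanishes at infinity, so $|g(y_0)|=M$ for some $y_0$. With $\sigma=\operatorname{sign}g(y_0)$, the numbers $\mu(s_Q)+y_0$ satisfy (4) strictly. By continuity, Step 3 has a rational solution.

For the solution chosen, put $u_Q=\tilde\nu_Q-\mu(s_Q)$. By (4) and (8),
$$\sigma g(u_Q)\ge0.86M,\qquad|u_Q-u_{Q'}|<h/10\quad\text{if }Q\text{ and }Q'\text{ touch}.$$
Let $I$ be the smallest interval containing all the $u_Q$. Because the region is connected, every point of $I$ is within $h/20$ of some $u_Q$. Theorem 3 then gives
$$\sigma g\ge0.8M\quad\text{on }I.\tag{10}$$

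Next, there is a constant $C_0$ such that every interval of length $C_0h$ contains a point where $\sigma g\le M/4$. To see this, take a probability density $w$ whose Fourier transform is supported in $[-\frac14,\frac14]$. Choose $C_0$ so that $w$ gives mass at least $0.9$ to $[-C_0/2,C_0/2]$. We have $w_h*g=0$. But at the center of an interval violating the claim, $w_h*(\sigma g)\ge0.9M/4-0.1M>0$.

Put $u_*=\max I$. For each batch other than the pilot, define
$$\zeta_Q=\min\Big\{u_*+C_0h,\ \inf\big\{u\ge u_*:\ \sigma\hat g_Q(\mu(s_Q)+u)\le\hat M_h/2\big\}\Big\}.$$
Suppose that the batch satisfies (8). By (10), $\sigma\hat g_Q(\mu(s_Q)+u)>\hat M_h/2$ for $u\in I$. By the preceding paragraph, this function falls below $\hat M_h/2$ somewhere in $[u_*,u_*+C_0h]$. Therefore
$$\hat\nu_Q=\mu(s_Q)+\zeta_Q .\tag{11}$$
From now on we take (11) as the definition of $\hat\nu_Q$. This changes the estimator only with negligible probability, and involves no conditioning on these batches.

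*(c) The estimates of the mean.* When $y=\mu(s_Q)+u$, the argument of $\psi_h$ in (3) equals
$$u-e_t(s)+\bar e_{B'}(s)-\bar e_{B'}(s_Q).\tag{12}$$
Thus $\zeta_Q$ is a functional of the errors of the batch on $Q$. Up to translation, it is the same functional in every cell of the region. By strict stationarity, $\zeta:=\mathbb E\zeta_Q$ does not depend on $Q$. Moreover, $|\zeta_Q-\zeta|\le C_0h$.

For $s\in Q$ put
$$\eta'(s)=\bar e(s)-\bar e(s_Q)+\zeta_Q-\zeta,\qquad\eta''(s)=\zeta_Q-\zeta-\bar e(s_Q),$$
where $\bar e$ is the batch average. Writing $S(s)$ for the region containing $s$, we get from (5)
$$\hat\mu(s)-\mu(s)=\eta'(s)-\frac1L\int_{S(s)}\eta''.\tag{13}$$
In the default case, (13) holds with $\eta'=\bar e$ and $\eta''=0$.

In both cases $\eta'(s)$ and $\eta''(s)$ are centered and depend only on the errors in one unit cube containing $s$. By H1 and H4, their variances are at most $Ch^2$ and $Ch_0^2$ respectively. By Theorem 4, their correlations across unit cubes are bounded by $\varrho$.

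By H3, the last term of (13) has variance at most $Ch_0^2/L$. This is at most $Ch^2$, because $h\ge h_0\Lambda^{-1/2}$ and $\Lambda\le L$. Expanding the covariance of (13) at two sites into four terms, H3 also shows that its absolute value has average at most $Ch_0^2/N$ over $S\times S$.

Let $\eta_i=\hat\mu_i-\mu$. The fields $\eta_0,\dots,\eta_{k-1}$ are independent. For $i\ge1$ they are centered, with a common covariance $\Gamma$. Since $h_0^2/m\le C/T$,
$$|\Gamma(s,s')|\le\frac{Ch(s)h(s')}m,\qquad\frac1{N^2}\int_S\int_S|\Gamma|\le\frac C{NT}.\tag{14}$$
By Chebyshev's inequality and (7), $P(|\eta_0(s)|>uh/\sqrt m)\le Cu^{-2k-2}$. Hence
$$\mathbb E\,\eta_0(s)^{2k}\le C(h^2/m)^k.\tag{15}$$

*(d) The density estimator.* The statistic (6) equals $(N|E|)^{-1}\sum_{t\in E}\int_S\Phi_s(e_t(s))\,ds$, where
$$\Phi_s(y)=\sum_{j<k}\frac1{j!}(K_h)^{(j)}\big(x+\eta_0(s)-y\big)\prod_{i=1}^j\big(\eta_i(s)-\eta_0(s)\big).$$
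We have $\|(K_h)^{(j)}\|_1\le Ch^{-j}$. By (14) and (15),
$$\mathbb E\prod_{i=1}^j\big(\eta_i(s)-\eta_0(s)\big)^2=\mathbb E\big(\Gamma(s,s)+\eta_0(s)^2\big)^j\le Ch^{2j}.$$
So $\mathbb E\|\Phi_s\|_1^2\le C$. Let $W(s)=\int\Phi_s(y)f(y)\,dy$. The frames in $E$ are independent of $\Phi$, so the mean square difference between (6) and $N^{-1}\int_SW$ is at most
$$\frac2{N^2T}\int_S\int_S\|q_{s'-s}-f\otimes f\|_\infty\,\mathbb E\big(\|\Phi_s\|_1\|\Phi_{s'}\|_1\big)\,ds\,ds'\le\frac C{NT}.\tag{16}$$

Expand the products to write
$$W=\sum_{j<k}\frac{f_h^{(j)}(x+\eta_0)}{j!}\prod_{i=1}^j(\eta_i-\eta_0)=\sum_{\mathcal I\subset\{1,\dots,k-1\}}w_{\mathcal I}\prod_{i\in\mathcal I}\eta_i,$$
where $w_{\mathcal I}(s)$ is a function of $\eta_0(s)$. Since $f$ is Lipschitz, $\|f_h^{(j)}\|_\infty\le Ch^{1-j}$ for $j\ge1$.

The term $w_\emptyset$ is the Taylor polynomial of $f_h$ at $x+\eta_0$, evaluated at $x$. We have $m\ge T^{\iota/2}$ for large $T$, so (15) and the choice of $k$ give
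$$\mathbb E\big(w_\emptyset(s)-f_h(x)\big)^2\le Cm^{-k}\le\frac C{NT}.\tag{17}$$
For $\mathcal I\ne\emptyset$, (15) gives $\mathbb Ew_{\mathcal I}(s)^2\le Ch(s)^{2-2|\mathcal I|}$. By independence and (14),
$$\mathbb E\Big(\frac1N\int_Sw_{\mathcal I}\prod_{i\in\mathcal I}\eta_i\Big)^2=\frac1{N^2}\int_S\int_S\mathbb E\big[w_{\mathcal I}(s)w_{\mathcal I}(s')\big]\,\Gamma(s,s')^{|\mathcal I|}\,ds\,ds'\le\frac C{NT}.\tag{18}$$
Together, (9) and (16)–(18) bound the root mean square error by $C\{(NT)^{-1/2}+\lambda\log T\}$, uniformly in $x$. Projection on $[0,A]$ cannot increase the error.

*(e) Connected domains.* The inequality $\Lambda\le L$ was used only to bound the last term of (13). With the modified definition, that term is replaced by one random number $\alpha$, computed from the last group and common to all batches. By the variance bound in (c),
$$\mathbb E\alpha^2\le\frac{Ch_0^2}{mN}\le\frac C{NT}.$$
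Condition also on the last group. Then (14) and (15) hold for $\eta_i=\hat\mu_i-\mu+\alpha$, and part (d) applies with $x-\alpha$ in place of $x$. Since $|f(x-\alpha)-f(x)|\le A|\alpha|$, the proof is complete. □

### Proof of Theorem 2

We construct two error fields that differ only through small random bumps added to a Gaussian field.

Let $\phi\ge0$ be smooth and supported in $\{|s|\le\frac14\}$, with $\int\phi^2=1$. Put $\rho_0(s)=\int\phi(z)\phi(z+s)\,dz$. Let $Z$ be a centered stationary Gaussian field with covariance
$$\rho(s)=2H\int_0^1v^{2H-1}\rho_0(s/v)\,dv .$$
Below, $\mathcal N$ denotes a standard normal variable and $\varphi$ its density.

**Lemma 3**

(i) *We have $\rho\ge0$, $\rho(s)=0$ for $|s|\ge\frac12$, and $|s|^{2H}\le1-\rho(s)\le C|s|^{2H}$ for $|s|\le1$. In particular, $Z$ can be taken continuous.*

(ii) *For $0<\ell\le1$, we can write $Z=Z'+Z''$ with independent continuous Gaussian summands, where $Z'$ has the law of $\ell^HZ(\cdot/\ell)$.*

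(iii) *On a finite set covered by $q$ unit cubes, $Z$ has the law of $\tilde Z+cq^{-1/2}\mathcal N$, where $\tilde Z$ is independent of $\mathcal N$.*

Fix a smooth function $w_0$ with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and to zero outside $[-1,1]$. Take parameters $\omega\ge\omega_0$, $0<a\le\omega^{-\beta}$ and $\tau\in[\omega_0/\omega,\infty]$, where $\omega_0$ is a large constant. Put
$$r=\omega^{-1/H},\qquad b(y)=w_0\big((y-x)/\tau\big)\sin\omega(y-x).$$
We take $\omega_0$ large enough that $r\le1/20$.

Start from a Poisson process of intensity $r^{-d}$, independent of $Z$. Delete every point that has another point within distance $2r$, and call the result $\Pi$. Let $\theta\in\{-1,1\}$. Given $(Z,\Pi)$, attach to the points $z\in\Pi$ independent signs $Y_z$ with means $\theta b(Z(z))$. Multiply each $Y_z$ by a further independent sign of mean $a$ to obtain $Y_z'$. Define
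$$e^\circ(s)=Z(s)+\omega^{-1}\sum_{z\in\Pi}Y_z'\,\big(1-|s-z|/r\big)_+,\qquad e=e^\circ-\mathbb Ee^\circ(0).\tag{19}$$
The bumps have disjoint supports. Let $f_\theta$ be the marginal density of $e$.

**Lemma 4** *For $\omega_0$ large enough, the fields (19) are continuous, have range of dependence at most one, and satisfy H1–H4 with a constant $A_0(d,H,\beta)$. Moreover, $f_{-1}(x)-f_1(x)\ge ca$.*

Take independent copies $e_t^\circ$, with $Z_t=Z_t'+Z_t''$ as in Lemma 3(ii) for some $\ell$ to be chosen. Draw $\mu$ independently with the law of $T^{-1/2}Z'$, and let $X_t=\mu+e_t^\circ$. Given $\mu$, this is model (1) with the continuous mean $\mu+\mathbb Ee^\circ(0)$. Let $P_\theta$ be the law of the data on $S$, averaged over $\mu$. By Le Cam's two-point argument and Lemma 4,
$$\mathrm{TV}(P_1,P_{-1})\le\tfrac12\quad\Longrightarrow\quad\mathcal R(S,T)\ge ca.\tag{20}$$

Let $\mathcal F$ be generated by all the $\Pi_t$, $Z_t''$ and $X_t':=\mu+Z_t'$. Their joint law does not depend on $\theta$. The data are determined by $\mathcal F$ and the signs $Y'_{tz}$ at points $z\in\Pi_t$ within distance $r$ of $S$. Only these points are considered below. For each of our parameter choices, their number is bounded by a power of $T$.

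Put $\xi=(\mu-\bar Z')/2$, where the bar denotes the average over all $T$ frames. This Gaussian field is uncorrelated with every $X_t'$, so it is independent of $\mathcal F$. It has the law of $(2T)^{-1/2}\ell^HZ(\cdot/\ell)$, and
$$Z_t(z)=y_{tz}-\xi(z),\qquad y_{tz}:=Z_t''(z)+X_t'(z)-\tfrac12\bar X'(z),\tag{21}$$
where $y_{tz}$ is $\mathcal F$-measurable. We now make three choices of the parameters.

*(a) The parametric term.* Take $\ell=1$, $\tau=\infty$, $\omega=\omega_0$ and $a=c_1(NT)^{-1/2}$. There are at most $CNT$ signs. Given $\mathcal F$ and $\xi$, the signs $Y'_{tz}$ are independent, with means at most $a$ in absolute value. Their two laws thus have Kullback–Leibler divergence at most $CNTa^2$. For small $c_1$, Pinsker's inequality and (20) give $\mathcal R\ge c(NT)^{-1/2}$.

*(b) The size of the regions.* Take $\ell=1$, $\tau=\infty$, $\omega=T^\iota(LT)^{1/2}$ and $a=\omega^{-\beta}$. Given $\mathcal F$, the signs belonging to different regions are independent, by Lemma 3(i). On the points of one region, Lemma 3(iii) allows us to write $\xi=\tilde\xi+c(LT)^{-1/2}\mathcal N$.

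By (21), the signs depend on $\mathcal N$ only through the phase $cT^\iota\mathcal N$ modulo $2\pi$. Adding $\pi$ to this phase has the same effect as changing $\theta$ to $-\theta$. If the phase were uniform, the two laws would therefore coincide. The Fourier series of its density shows that it is within $C\exp(-cT^{2\iota})$ of uniform in total variation. Summing over the regions, $\mathrm{TV}(P_1,P_{-1})$ is negligible. Hence $\mathcal R\ge cT^{-\epsilon}(LT)^{-\beta/2}$.

*(c) The limit to following a feature.* Assume $d/H\le2\beta+1$, so that $D=d/H$. Take
$$\ell^H=T^{-\chi/2},\qquad\tau=T^{-(1+\chi)/2},\qquad\omega=T^\iota/\tau,\qquad a=T^{-\epsilon}\tau^\beta .$$
Then $a\le\omega^{-\beta}$, and $\xi$ has the law of $2^{-1/2}\tau Z(\cdot/\ell)$. By (2),
$$T^{1+D/2}\tau^{2\beta+1}\le1,\qquad T\tau\ge1.\tag{22}$$
We show that $\mathrm{TV}(P_1,P_{-1})\to0$. With (20) and part (b), this proves the second assertion.

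*Reduction to a few signs.* Let $\theta$ be uniform on $\{-1,1\}$. Consider a second experiment in which each index $(t,z)$ is *retained* independently with probability $a^2$. We observe $\mathcal F$, the retained set, and the signs $Y_{tz}$ at the retained indices.

This experiment has at least as much mutual information with $\theta$ as $(\mathcal F,Y')$. Following Polyanskiy and Wu (2020), we verify this by changing one index $i$ at a time. If $O$ denotes all the other observations, Theorem 5 applied conditionally on $O$ gives
$$I(\theta;O,Y_i')\le I(\theta;O)+a^2I(\theta;Y_i\mid O).$$
The right-hand side is the information when $Y_i$ is revealed with probability $a^2$.

For uniform binary $\theta$, the information lies between $\mathrm{TV}^2/2$ and $\mathrm{TV}\log2$. It is therefore enough to show that the total variation in the second experiment tends to zero.

Call a retained index *active* if $|y_{tz}-x|\le2T^\iota\tau$. This property is determined by $\mathcal F$ and the retained set. Outside an event of negligible probability, $|\xi(z)|\le T^\iota\tau$ at all points. In that case, by (21), inactive retained indices have $b(Z_t(z))=0$, and active indices satisfy
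$$|Z_t(z)-x|\le3T^\iota\tau.\tag{23}$$
At negligible cost in total variation, we may thus replace the inactive signs by independent fair signs, and then ignore them.

*The active indices form bounded clusters.* Fix an integer $j$ and a cube of side $(j^2+1)\ell$. Each $\Pi_t$ has at most $C(\ell/r)^d=CT^{(1/2+\iota)D}$ points in this cube, where $C$ depends on $j$. By (22), $D\le2\beta+1$ and $\epsilon=(\beta+2)\iota$,
$$a^2T^{(1/2+\iota)D}\le\frac{T^{-3\iota}}{T\tau}\le T^{-3\iota}.$$
Let $n_t$ be the number of retained points of frame $t$ in the cube that satisfy (23). The $n_t$ are independent. A given point satisfies (23) with probability at most $CT^\iota\tau$. For large $T$, union bounds give
$$P(n_t\ge1)\le T^{-1-\iota},\qquad P(n_t\ge j)\le T^{-\iota j},$$
where the second bound uses only the independence of the retentions. If $\sum_tn_t>j^2$, then either some $n_t\ge j$ or at least $j$ of the $n_t$ are positive. Hence
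$$P\Big(\sum_tn_t>j^2\Big)\le2T^{1-\iota j}.$$

Sum this bound over the $O(N\ell^{-d})$ such cubes that have vertices in $\ell\mathbb Z^d$ and come within $r$ of $S$. For a large fixed $j$, the sum tends to zero.

Join two active indices when their points are within distance $\ell$. A cluster with more than $j^2$ indices contains a connected subset of $j^2+1$ indices, and this subset lies in one of the cubes. So, with probability tending to one, every cluster has at most $j^2$ indices.

*A bounded cluster carries negligible information.* Condition on $\mathcal F$ and the retained set, and suppose that all clusters have at most $j^2$ indices. Under each $\theta$, the signs of different clusters are independent, because $\xi$ has range at most $\ell/2$. In a cluster $\mathcal C$, a sign pattern $(v_i)$ has probability
$$2^{-|\mathcal C|}\sum_{\mathcal I\subset\mathcal C}\theta^{|\mathcal I|}\Big(\prod_{i\in\mathcal I}v_i\Big)\,\mathbb E\prod_{i\in\mathcal I}b\big(y_i-\xi(z_i)\big).$$
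Only the terms with $|\mathcal I|$ odd depend on $\theta$.

By Lemma 3(iii), we can write $\xi=\tilde\xi+c\tau\mathcal N$ on the cluster. Given $\tilde\xi$, the last product has the form
$$F(\mathcal N)\prod_{i\in\mathcal I}\sin(\alpha_i-cT^\iota\mathcal N),$$
where each derivative of $F$ is bounded by a constant. A product of an odd number of these sines is a combination of the functions $\exp(\mathrm il\,cT^\iota\mathcal N)$ with $l$ odd, and its coefficients have total modulus at most one. In particular, $l\neq0$. Repeated integration by parts against $F\varphi$ shows that the expectation is negligible.

The two laws of a cluster are thus within negligible total variation. There are only polynomially many clusters, so the proof is complete. □

## Appendix C: Proof of the auxiliary lemmas

*Proof of Lemma 1* The Cauchy–Schwarz inequality gives the bound $A\|\psi_h\|_2^2=C/h$.

For the other bound, write $\psi=\Psi^{(p)}$, where $\Psi$ is a Schwartz function with integral zero. Integrating by parts, the expectation equals
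$$h^{2p}\iint\Psi_h(u)\Psi_h(v)\,(\partial_1^p\partial_2^pq_s)(y-u,y'-v)\,du\,dv .$$
Since $\int\Psi=0$, the derivative can be replaced by its rectangular increment at $(y,y')$. The result is at most $Ch^{2\beta}[q_s]_\beta$ in absolute value. □

*Proof of Lemma 2* We may assume $\mathcal H\ne\emptyset$. Then $\chi>0$, and so $(1+\chi)(2\beta+1)=D+2$. Fix $h\in\mathcal H$. We have $\ell^H\asymp h\sqrt n/\log T$, and in particular $h\le\ell^H$ for large $T$. By H4,
$$\mathbb E\big(\bar e_{B'}(s)-\bar e_{B'}(s')\big)^2\le Ch^2/\log^2T\qquad\text{for }|s-s'|\le\ell.\tag{24}$$
By Chebyshev's inequality and (7), the second bound in (8) fails for a given pair of cells with probability at most $(C/\log T)^J$. This is negligible.

For the first bound, fix $u$ and condition on $B'$. By (12), the conditional mean of $G_Q(\mu(s_Q)+u)$ is
$$\ell^{-d}\int_Qg_h\big(u+\bar e_{B'}(s)-\bar e_{B'}(s_Q)\big)\,ds.$$
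By Theorem 3 and (24), this differs from $g_h(u)$ by at most $CM_h/\log T$ in $L^2$.

By Lemma 1, $D\le2\beta+1$ and $HD\le d$, the conditional variance is at most
$$\frac C{nh\ell^d}\int_{|s|\le\ell}\min\big\{1,(h/|s|^H)^D\big\}\,ds\le\frac{C\log T}{nh}\Big(\frac h{\ell^H}\Big)^D\le\frac{C(\log T)^{D+1}}{h\,n^{1+D/2}}.$$
We have $h^{-1}\le(T\Lambda)^{1/2}$. Since $\Lambda\le T^\chi$, we also have $(T\Lambda)^{\beta+1/2}\le T^{1+D/2}$. Hence
$$h^{-1}n^{-1-D/2}\le C(T\Lambda)^{-\beta}T^{\iota(1+D/2)}\le C\lambda^2T^{-\iota/2}.$$
It follows that $G_Q(\mu(s_Q)+u)-g_h(u)$ has $L^2$ norm at most $C(M_h+\lambda)/\log T$. By (7), the median is within $(M_h+\lambda)/200$ of $g_h(u)$, except with negligible probability.

It remains to make this uniform in $u$. For all $u,v$ we have $|u\,\psi_h(u-v)|\le C(1+|v|/h)$. Therefore $\sup_{|u|>R}|g_h(u)|$ and the $L^2$ norm of $\sup_{|u|>R}|G_Q(\mu(s_Q)+u)|$ are both at most $C/(hR)$. Take $R$ to be a sufficiently large power of $T$. Chebyshev's inequality and (7) then give the required bound for all $|u|>R$, except with negligible probability.

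On $[-R,R]$, a grid of polynomial size suffices, because $\hat g_Q$ and $g_h$ are Lipschitz with constant $Ch^{-2}$. The numbers of batches, scales and cells are also at most polynomial in $T$. A union bound finishes the proof. □

*Proof of Lemma 3* We have $0\le\rho_0\le1$, $\rho_0(s)=0$ for $|s|\ge\frac12$, and $1-\rho_0(s)\le C\min\{1,|s|^2\}$. Integrating the last bound gives the upper bound in (i), since $H<1$. The range $v\le|s|$ gives the lower bound. Splitting the integral that defines $\rho$ at $v=\ell$ gives (ii).

For (iii), note that
$$\operatorname{var}\sum_i\alpha_iZ(z_i)=2H\int_0^1v^{2H-1-d}\,\Big\|\sum_i\alpha_i\phi\big((\cdot-z_i)/v\big)\Big\|_2^2\,dv .$$
The function inside the norm has support of volume at most $Cq$, and its integral is $v^d(\int\phi)\sum_i\alpha_i$. Applying the Cauchy–Schwarz inequality for $v\in[\frac12,1]$, the variance is at least $c^2q^{-1}(\sum_i\alpha_i)^2$. So the covariance matrix remains nonnegative definite when $c^2/q$ is subtracted from every entry. □

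*Proof of Lemma 4* Continuity, stationarity and the variance bound are clear. The value $e(s)$ involves only Poisson points within $3r$ of $s$, and signs and values of $Z$ within $r$ of $s$. Hence the range of dependence is at most one, which bounds $\sum_{U'}\varrho(U,U')$.

Over a distance $|s|$, the bump term in (19) changes by at most $C\omega^{-1}\min\{1,|s|/r\}\le C|s|^H$. With Lemma 3(i), this gives the first part of H4.

Condition on $\Pi$. If no bump covers the origin, $e^\circ(0)$ has density $\varphi$. Otherwise, let $z$ be the center of the covering bump, and put $u=\omega^{-1}(1-|z|/r)$ and $b_z(y)=\mathbb E[b(Z(z))\mid Z(0)=y]$. The density of $e^\circ(0)$ is then
$$\frac12\sum_{v=\pm1}\varphi(y-vu)\big\{1+\theta av\,b_z(y-vu)\big\}.\tag{25}$$
The derivatives of order $j$ of $b$ and $b_z$ are $O(\omega^j)$, and $a\le\omega^{-\beta}$. This proves H2.

Now let $0<|s|\le1$ and $\delta=|s|^H$. Let $\varphi_s$ be the density of $(Z(0),Z(s))$. By Lemma 3(i), $\|\partial_1^i\partial_2^j\varphi_s\|_\infty\le C\delta^{-1-i-j}$. Let $z$ and $z'$ be the centers of the bumps covering $0$ and $s$, when these exist. Summing over their signs, the conditional density of $(e^\circ(0),e^\circ(s))$ is a combination, with bounded coefficients, of a bounded number of translates of
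$$\varphi_s(y,y')\,\mathbb E\big[\{ab(Z(z))\}^{i_1}\{ab(Z(z'))\}^{i_2}\,\big|\,Z(0)=y,\ Z(s)=y'\big],\qquad i_1,i_2\in\{0,1\}.\tag{26}$$
In particular, $q_s\le C|s|^{-H}$. As $H<d$ and the range is at most one, H3 follows.

The variables $Z(z)-Z(0)$ and $Z(z')-Z(s)$ have standard deviations at most $C/\omega$. The covariance matrix of $(Z(0),Z(s))$ has eigenvalues at least $\delta^2$. So the coefficients in the regression of these two variables on $(Z(0),Z(s))$ are at most $C/(\omega\delta)$.

Each derivative of (26) in $y$ therefore costs a factor of order at most $\omega^{i_1}/\delta$, and each derivative in $y'$ a factor of order at most $\omega^{i_2}/\delta$. Interpolating between orders $p$ and $p+1$ in each variable, the seminorm $[\,\cdot\,]_\beta$ of (26) is at most
$$C\delta^{-1}a^{i_1+i_2}(\omega^{i_1}/\delta)^\beta(\omega^{i_2}/\delta)^\beta\le C\delta^{-1-2\beta}.$$
Averaging over $\Pi$ and centering preserve this bound, which proves H4. None of these constants depends on $x$.

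Finally, by (25), the densities of $e^\circ(0)$ at $x$ under $\theta=-1$ and $\theta=1$ differ by
$$a\,\mathbb E\big[(\varphi b_z)(x+u)-(\varphi b_z)(x-u);\ \text{the origin is covered}\big].$$
Since $1-\rho(z)\le C\omega^{-2}$ and $\omega\tau\ge\omega_0$,
$$(\varphi b_z)(x\pm u)=\pm\varphi(x)\sin(\omega u)\,e^{-\omega^2(1-\rho(z)^2)/2}+O(1/\omega_0).$$
The exponential factor is bounded below. Also $0\le\omega u\le1$, and $\omega u\ge\frac12$ with a positive probability that does not depend on $\omega$. For $\omega_0$ large, the difference is thus at least $ca$.

Centering changes each density by at most $C|\mathbb Ee^\circ(0)|\le Ca/\omega_0$. Increasing $\omega_0$ once more completes the proof. □
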